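\documentclass[letterpaper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\toto}{\rightrightarrows}
\newcommand{\ts}{\textstyle}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Lem}{Lemma~\ref}
\newcommand{\Sec}{Section~\ref}
\newcommand{\Thm}{Theorem~\ref}

\title{Gossez's phenomenon and maximally monotone multifunctions with prescribed weakly dense ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

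\maketitle

\begin{abstract}\noindent
Gossez found a maximally monotone multifunction whose range has nonconvex closure. We show that the range can be prescribed. Let $E$ be a separable Banach space, and let $X$ be a separable closed norming subspace of $E^*$ that is not a predual of $E$. A weakly dense subset of $X$ whose span has countable dimension is the range of a maximally monotone multifunction exactly when it is analytic, and every weakly dense norm-closed subset of $X$ is the closure of such a range. If $X$ is a predual, every such range contained in $X$ has convex closure. We deduce that, for any nonreflexive Banach space, the closure of a range can meet a given proper closed separable subspace of the dual in an arbitrary closed subset.
\end{abstract}

{\small \noindent {\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05; Secondary 46B10, 54H05.}

\noindent {\bfseries Keywords:} Maximal monotonicity, range, norming subspace, analytic set.

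\section{Introduction}
Let $E$ be a Banach space and $T\colon E \toto E^*$ be maximally monotone, with range $R(T)$. The norm closure $\overline{R(T)}$ is convex if $E$ is reflexive (Rockafellar, \cite{ROCK}) or if $T$ is of dense type (Gossez, \cite{G1}). In \cite{G2} and \cite{G3}, Gossez used a skew linear map $G\colon \ell_1 \to \ell_\infty$ and the duality map $J$ to show that this fails in general. Simons proved in \cite{SIM} that $\overline{R(G + \lambda J)}$ is nonconvex for $0 < \lambda < 4$. Bauschke, Moursi and Wang extended this in \cite{BMW} to all $\lambda > 0$, and to the Fitzpatrick--Phelps operator. Recently, Yang disproved Rockafellar's sum conjecture in \cite{YANG}, and Bo\c t's version of the example, \cite{BOT}, has a domain with nonconvex closure. In another direction, Kaufman showed in \cite{KAUF} that $R(J)$ need not be a Borel set.

In all this work the operator comes first, and its range or domain is then examined. Here we start with the set. Suppose that $E$ is separable and that $X$ is a separable closed norming subspace of $E^*$. \Thm{MAINthm} gives the following alternative. If $X$ is a predual of $E$, then $\overline{R(T)}$ is convex whenever $R(T) \subset X$. If it is not, then {\em a weakly dense subset of $X$ whose span has countable dimension is a range if, and only if, it is analytic}, and {\em every weakly dense norm-closed subset of $X$ is the closure of a range}. The second case includes $X = E^*$ for every nonreflexive $E$ with separable dual. For $E = \ell_1$, the space $c_0$ falls under the first case and $c$ under the second. It was the use made in \cite{SIM} of the inclusion $R(G) \subset c$ that suggested this alternative.

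\Thm{SECTthm} is a consequence that needs no density hypothesis and holds in every nonreflexive space: $\overline{R(T)}$ can meet a given proper closed separable subspace of $E^*$ in any closed subset, and $R(T)$ can meet a given subspace of countable dimension in any analytic subset. We do not claim that our multifunctions are coercive or everywhere defined.

\Sec{NORMsec} deals with the predual case, and \Sec{TRIPsec} contains notation and an extension lemma. In \Sec{CONsec}, we construct a monotone set $M$ with the required range. In \Sec{RELsec}, we show that no monotone extension of $M$ has a larger range. The main theorems follow in \Sec{MAINsec}.

Several ingredients are borrowed. The triangular system $(e_n,h_n)$ of \Sec{CONsec} is of the kind introduced by James in \cite{JAMES}, and triangular matrices also drive the examples in \cite{G2} and \cite{YANG}. Our $v$ and $w$ are modelled on $x_0^{**}$ and $w^{***}$ in \cite{SIM}. The use of convex combinations of a monotone set together with a minimax theorem comes from \cite{FITZ} and \cite{SIMBOOK}.

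Scalars are real throughout. A subset of a separable Banach space is {\em analytic} if it is empty or a continuous image of the set of irrationals in $[0,1]$. See \cite[\S14]{KECH} for the basic properties of these sets.

\section{On norming subspaces}\label{NORMsec}
\begin{definition}
A closed subspace $X$ of $E^*$ is {\em norming} if
$$x \mapsto \sup\{\bra{x}{x^*}\colon x^* \in X,\ \|x^*\| \le 1\}$$
is an equivalent norm on $E$. We then give $E$ this norm. The norm of $X$ is unchanged, and $E$ becomes a closed subspace of $X^*$. We call $X$ a {\em predual} of $E$ if this subspace is the whole of $X^*$.
\end{definition}

We use the minimax theorem of \cite{FAN} in the following form. {\em Let $N$ be a nonempty convex set and $K$ be a nonempty compact convex set. Let $f\colon N \times K \to \RR$ be concave in its first variable, and convex and lower semicontinuous in its second. If $\min_K f(p,\cdot) \le 0$ for all $p \in N$, then there exists $m \in K$ such that $\sup_N f(\cdot,m) \le 0$.}

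The next proof adapts a standard argument for reflexive spaces.

\begin{theorem}\label{PREthm}
Let $X$ be a predual of $E$, $T\colon E \toto E^*$ be maximally monotone and $R(T) \subset X$. Then $\overline{R(T)}$ is convex.
\end{theorem}
\begin{proof}
Let $y^* \in \co R(T)$ and $\eps > 0$. For $(a,a^*)$ in the graph of $T$, define $f_{a,a^*}\colon E \times E^* \to \RR$ by
$$f_{a,a^*}(z,z^*) := \bra{z}{a^* - y^*} + \bra{a}{z^* - a^*} + \ts\frac\eps2\|z\|^2 + \frac1{2\eps}\|z^* - y^*\|^2.$$
In the topology $\sigma(E,X) \times \sigma(E^*,E)$, this convex function is lower semicontinuous, and $\{f_{a,a^*} \le 0\}$ is compact.

Take finitely many points $(a_i,a_i^*)$ of the graph, and let $(a,a^*) = \sum t_i(a_i,a_i^*)$ be a convex combination. By monotonicity, $\sum t_i\bra{a_i}{a_i^*} \ge \bra{a}{a^*}$, and so $\sum t_if_{a_i,a_i^*}(a,z^*) \le 0$ for $z^* \in y^* - \eps Ja$. The minimax theorem, applied on a product of large balls, shows that the sets $\{f_{a_i,a_i^*} \le 0\}$ have a common point. By compactness, there exists $(z,z^*)$ at which all the $f_{a,a^*}$ are nonpositive.

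Since $\bra{z - a}{z^* - a^*} \ge -f_{a,a^*}(z,z^*)$, maximality gives $z^* \in R(T)$. Now write $y^* = \sum t_ia_i^*$, independently of $\eps$. Then
$$\ts\frac1{2\eps}\|z^* - y^*\|^2 \le \sum t_i\bra{a_i}{a_i^* - z^*} \le C(1 + \|z^* - y^*\|),$$
where $C$ does not depend on $\eps$. Letting $\eps \to 0$, we obtain $y^* \in \overline{R(T)}$.
\end{proof}

{\em From here to the end of \Sec{RELsec}, $E$ is separable and $X$ is a separable closed norming subspace of $E^*$ that is not a predual of $E$.} In particular, $X$ is infinite dimensional. Fix $v \in X^* \setminus E$ with $\|v\| = 1$, and $w \in X^{**}$ such that
\begin{equation}
w = 0 \hbox{ on } E \quad\hbox{and}\quad w(v) = 1.
\end{equation}
Put $\omega := \|w\| + 1$ and $Z := E + \RR v \subset X^*$. We regard $w$ and the elements of $X$ as elements of $Z^*$.

\begin{lemma}\label{HELlem}
Let $F \subset X$ and $H \subset Z$ be finite dimensional subspaces, and $V \subset X$ be a subspace of countable dimension.
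\par\noindent
{\rm(a)}\enspace Every linear functional on $F$ is given by an element of $E$, and there exists $e \in E$ such that $\|e\| \le 2$ and $e = v$ on $F$.
\par\noindent
{\rm(b)}\enspace There exist $h,f \in X \setminus V$ such that $\|h\| \le \omega$, $\|f\| \le 1$, and $h = w$ and $f = 0$ on $H$.
\par\noindent
{\rm(c)}\enspace There exists a linear map $\Lambda\colon F \to E$ such that $\bra{\Lambda d}{d} > 0$ for all $d \ne 0$.
\end{lemma}
\begin{proof}
Helly's theorem says that, if $Y$ is a Banach space and $\eps > 0$, then a linear functional of norm $\rho$ on a finite dimensional subspace of $Y^*$ is given by an element of $Y$ of norm less than $\rho + \eps$. With $Y = E$, this gives (a). With $Y = X$, it gives $h \in X$ such that $\|h\| < \omega$ and $h = w$ on $H$. The annihilator of $H$ in $X$ is an infinite dimensional Banach space, so it contains a unit vector $f \notin V$. If $h \in V$, add a small multiple of $f$ to $h$. This proves (b). For (c), take $x_1,\dots,x_k \in E$ separating the points of $F$, and put $\Lambda d := \sum\bra{x_i}{d}x_i$.
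\end{proof}

\section{On triples and firm sets}\label{TRIPsec}
\begin{definition}
A {\em triple} is an element of $Z \times Z^* \times \RR$. For triples $p = (x,\varphi,c)$ and $p' = (x',\varphi',c')$, put
\begin{equation}
s(p,p') := c + c' - \bra{x}{\varphi'} - \bra{x'}{\varphi}.
\end{equation}
Then $s$ is symmetric, and affine in each variable. We identify a pair $(x,\varphi)$ with the triple $(x,\varphi,\bra{x}{\varphi})$, and convex combinations of pairs are always formed as triples. For pairs, $s(p,p') = \bra{x - x'}{\varphi - \varphi'}$. We use the same conventions in $E \times E^* \times \RR$.

A subset $\Gamma$ of $Z \times X$ is {\em firm} if there exists $\sigma > 0$ such that
$$\bra{x - y}{x^* - y^*} \ge \sigma\|x^* - y^*\|^2 \quad\hbox{for all } (x,x^*),(y,y^*) \in \Gamma.$$
\end{definition}

We need a special case of the theorem of Debrunner and Flor, \cite{DF}: {\em if $K \subset E$ is nonempty, compact and convex, $\Gamma \subset K \times E^*$ is monotone and $d \in E^*$, then there exists $x \in K$ such that $\Gamma \cup \{(x,d)\}$ is monotone.}

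\begin{lemma}\label{BLOCKlem}
Let $F$ be a finite dimensional subspace of $X$, $B \subset F$ be nonempty, bounded and analytic, and $\Gamma \subset E \times F$ be a bounded firm set with finite dimensional span. Then there exist a compact metric space $L$, continuous maps $\xi\colon L \to E$ and $r\colon L \to F$, and continuous functions $1 \ge \tau_1 \ge \tau_2 \ge \dots \ge 0$ on $L$, with the following properties.
\par\noindent
{\rm(a)}\enspace $\xi(L)$ has finite dimensional span, and $\Gamma \cup \{(\xi(t),r(t))\colon t \in L\}$ is firm.
\par\noindent
{\rm(b)}\enspace The set $P := \{t \in L\colon \lim_n\tau_n(t) = 0\}$ is dense in $L$, and $r(P) = B$.
\end{lemma}
\begin{proof}
Take $\Lambda$ as in \Lem{HELlem}(c), so small that $\Gamma_0 := \{(x - \Lambda d,d)\colon (x,d) \in \Gamma\}$ is monotone. Choose a nonempty finite dimensional compact convex set $K \subset E$ with $\Gamma_0 \subset K \times F$, and let $\Gamma_1 \supset \Gamma_0$ be maximal among the monotone subsets of $K \times F$. By the Debrunner--Flor theorem, $\Gamma_1$ projects onto $F$. The set $\Gamma_2 := \{(x + \Lambda d,d)\colon (x,d) \in \Gamma_1\}$ contains $\Gamma$, and its closure is firm.

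Let $\pi$ map the irrationals of $[0,1]$ continuously onto $B$. For each irrational $\theta$, choose $x_\theta$ with $(x_\theta,\pi(\theta)) \in \Gamma_2$. Let $L$ be the closure in $[0,1] \times E \times F$ of the set of all $(\theta,x_\theta,\pi(\theta))$. Then $L$ is compact. Enumerate the rationals of $[0,1]$ as $\theta_1,\theta_2,\dots$ and, for $t = (\theta,x,d) \in L$, put
$$\xi(t) := x,\quad r(t) := d,\quad \tau_n(t) := \ts\sum_k2^{-k}\max\{0,1 - n|\theta - \theta_k|\}.$$
Now (a) is clear. Also, $t \in P$ exactly when $\theta$ is irrational, and in that case $d = \pi(\theta)$ by the continuity of $\pi$. This gives (b).
\end{proof}

\section{The monotone set $M$}\label{CONsec}
In this section and the next, $A$ is a weakly dense analytic subset of $X$ whose span, $V$, has countable dimension. Write $A = \bigcup_{j \ge 1}A_j$, where each $A_j$ is a nonempty bounded analytic set with finite dimensional span. Let $(y_n)_{n \ge 1}$ be dense in $E$. Fix $f_0 \in X \setminus V$ with $\|f_0\| \le 1$, and define a linear functional on triples by
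\begin{equation}
\gamma(x,\varphi,c) := \bra{x}{f_0} - \bra{v}{\varphi}.
\end{equation}

For each integer $j \ge 1$, the set $E \times \{x^* \in E^*\colon \|x^*\| \le j\}$ is separable and metrizable in the norm $\times$ weak$^*$ topology. Choose for it a countable base of nonempty bounded sets, and let $\cO$ be the union of these bases.

\begin{definition}
For $p = (a,a^*,c) \in Z \times X \times \RR$ and $e \in E$, put
$$p[e] := (a + w(a)(e - v),a^*,c) \in E \times X \times \RR.$$
We say that $p$ {\em excludes} $O \in \cO$ if
$$\sup\{s(p[e],b)\colon e \in E,\ \|e\| \le 2,\ b \in O\} < 0.$$
Since $O$ is bounded, this is an open condition on $p$.
\end{definition}

We shall build $M$ from two kinds of pieces. {\em Blocks} put the sets $A_j$ into the range. {\em Clouds} are finite sets that keep unwanted pairs from being monotonically related to $M$. A {\em guard} is a triple that excludes a member of $\cO$. It will not belong to $M$, but it serves as the pattern for infinitely many clouds.

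Assign to each stage $n \ge 1$ one of the tasks ``insert $A_j$'', ``treat $O$'' and ``serve $k$'' ($j,k \ge 1$, $O \in \cO$), so that every task occurs infinitely often. At each stage, at most one block, guard or cloud is born. After stage $n$, those born so far make up a compact set $\cS_n$ of triples, where $\cS_0 := \emptyset$. Each member of $\cS_n$ is labelled by its stage of birth and, in a block, by its parameter.

A block has the form $\{(x_n(t),r(t))\colon t \in L\}$, where $L$, $r$ and $\tau_n$ come from \Lem{BLOCKlem}, $x_n\colon L \to Z$ is continuous, $r(L) \subset V$ and $w(x_n(t)) = \tau_n(t)$. A cloud is a finite subset of $E \times A$, divided into two {\em halves}. The members of blocks and clouds are called {\em points}. A guard has the form
$$q = (a,a^* - \lambda w,c),\quad\hbox{where } a^* \in X,\ w(a) > 0,\ \lambda > 0,$$
and we write $q^\circ := (a,a^*,c)$. The {\em marked} functionals are $f_0$, the $a^*$ of the guards, and the $h_n$ and $f_n$ chosen below. We maintain three conditions:
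\begin{gather}
\hbox{the points of $\cS_n$ form a firm set;}\label{I1}\\
s(q^\circ,p) > 0 \hbox{ for every guard $q \in \cS_n$ and every $p \in \cS_n$;}\label{I2}\\
\hbox{the marked functionals are linearly independent modulo $V$.}\label{I3}
\end{gather}
If $p \in \cS_n$ has first component $x$, then $w(x) \ge 0$, and so
\begin{equation}\label{POS}
s(q,p) = s(q^\circ,p) + \lambda w(x) \ge s(q^\circ,p).
\end{equation}
Thus $s \ge 0$ on $\cS_n \times \cS_n$.

We also keep increasing finite dimensional subspaces $F_n \subset X$ and $H_n \subset Z$, starting from $F_0 := \RR f_0$ and $H_0 := \RR v$. At the end of stage $n$, we take $F_n$ to contain the marked functionals and the second components of the points. We take $H_n$ to contain the first components of the members of $\cS_n$, and the vectors $y_n$, $e_n$ and (if it is defined) $u_n$.

\medskip\noindent
{\bf The start of stage $n$.}\enspace Let $H := H_{n - 1} + \RR y_n$. Using \Lem{HELlem}(b) twice, choose $h_n,f_n \in X$ preserving \eqref{I3}, with
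\begin{equation}\label{HF}
\|h_n\| \le \omega,\quad \|f_n\| \le 1,\quad h_n = w \hbox{ and } f_n = 0 \hbox{ on } H.
\end{equation}
Let $F$ be the span of $F_{n - 1}$, $h_n$ and $f_n$, together with $A_j$ if the task is to insert $A_j$. Choose $e_n \in E$ with
\begin{equation}\label{EN}
\|e_n\| \le 2,\quad e_n = v \hbox{ on } F.
\end{equation}
Move each existing block by putting
\begin{equation}\label{MOVE}
x_n(t) := x_{n - 1}(t) + (\tau_{n - 1}(t) - \tau_n(t))(e_n - v).
\end{equation}
Let $\cS$ denote $\cS_{n - 1}$ after this move. By \eqref{EN}, the move does not change $s(p,p')$, $s(q^\circ,p)$ or $\gamma(p)$, for points $p,p'$ and guards $q$. So $\cS$ satisfies \eqref{I1} and \eqref{I2}. We obtain $\cS_n$ by adding to $\cS$ whatever the task produces.

\medskip\noindent
{\bf Inserting $A_j$.}\enspace The pairs $(x + w(x)(e_n - v),x^*)$, where $(x,x^*)$ runs through the points of $\cS$, form a firm subset $\Gamma$ of $E \times (F \cap V)$. Apply \Lem{BLOCKlem} to $F \cap V$, $A_j$ and $\Gamma$, and put
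$$K_n := \omega(\ts\max_L\|\xi\| + 6) + \max_L\|r\|.$$
Let $\rho > 0$. By \eqref{I3} and \Lem{HELlem}(a), there exists $u_n \in E$ that vanishes on $F \cap V$ and at $h_m$ and $f_m$ ($1 \le m \le n$), takes the value $\rho$ at $f_0$, and takes the value $-\rho$ at the $a^*$ of every guard. The new block is given by
$$x_n(t) := \xi(t) + \tau_n(t)(v - e_n) + u_n.$$
Since $v - e_n$ and $u_n$ vanish on $F \cap V$, \eqref{I1} holds. For $p = (x_n(t),r(t))$, each of $s(q^\circ,p)$ and $\gamma(p)$ is the sum of $\rho$ and a continuous function of $t$ that does not depend on $\rho$. We take $\rho$ so large that \eqref{I2} holds and $\gamma \ge nK_n$ on the block.

\medskip\noindent
{\bf Treating $O$.}\enspace Call $p_0 = (a,a^*,c) \in Z \times X \times \RR$ {\em admissible} if $w(a) \ge 0$, $p_0$ excludes $O$, and $s(p_0,p) > 0$ for all $p \in \cS$. If there is no admissible triple, add nothing. Otherwise, since $\cS$ is compact, a small perturbation gives an admissible triple for which $w(a) > 0$ and $a^*$ preserves \eqref{I3}. Put
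$$K_n := \omega(\|a\| + 3w(a) + 1) + \|a^*\| + 1,$$
and add the guard $q := (a,a^* - \lambda w,c)$. For any guard $q'$ (including $q$) with first component $a'$, we have $s(q'^\circ,q) = s(q'^\circ,p_0) + \lambda w(a')$. So we can take $\lambda$ so large that \eqref{I2} holds and $\gamma(q) \ge nK_n + 1$.

\medskip\noindent
{\bf Serving $k$.}\enspace Add nothing unless $k < n$ and a guard $q = (a,a^* - \lambda w,c)$ was born at stage $k$. In that case, put
\begin{equation}\label{QN}
q_n = (a_n,a_n^*,c) := (a + w(a)(e_n - v),a^* - \lambda h_n,c) \in E \times X \times \RR.
\end{equation}
For a point $p = (x,x^*)$ of $\cS$, the number $\bra{x}{h_n}$ is $0$ in a cloud and $\tau_{n - 1}(t)$ in a block. Hence \eqref{HF} and \eqref{EN} give
\begin{equation}\label{QP}
\begin{aligned}
s(q_n,p) &= s(q^\circ,p) + \lambda\bra{x}{h_n} \ge s(q^\circ,p) > 0 &&\hbox{if $p$ is a point,}\\
s(q_n,p) &= s(p^\circ,q) > 0 &&\hbox{if $p$ is a guard.}
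\end{aligned}
\end{equation}
They also give $\gamma(q_n) = \gamma(q)$ and $\kappa := c - \bra{a_n}{a_n^*} = \half s(q,q) > 0$.

Choose $u_n \in E$ that takes the value $n$ at $f_n$, and vanishes on $F \cap V$ and at the other marked functionals. Consider the two pairs
$$b_\pm = (x_\pm,x_\pm^*) := (a_n \pm u_n,\ a_n^* \pm \kappa f_n/n).$$
Since $f_n$ vanishes on $H + \RR e_n$, we have $\bra{x_\pm}{x_\pm^*} = c$, so that $q_n = \half(b_+ + b_-)$. Furthermore,
$$s(b_\pm,p) = s(q_n,p)\ \ (p \in \cS),\quad s(b_+,b_-) = 2s(q,q),\quad \gamma(b_\pm) = \gamma(q).$$

We now move the second components into $A$. Let $H' := H + \RR e_n + \RR u_n$ and $0 < \eta < 1$. Since $A$ is weakly dense in $X$, $x_\pm^*$ is in the weak closure of $\{d \in A\colon \|(d - x_\pm^*)|_{H'}\| < \eta\}$. By Mazur's theorem, this set has a finite subset $D_\pm$ such that $\co D_\pm$ contains a point within $\eta$ of $x_\pm^*$. Take $\Lambda$ as in \Lem{HELlem}(c) on the span of $D_+ \cup D_-$. The two halves of the new cloud are
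$$\{(x_\pm + \eps\Lambda d,d)\colon d \in D_\pm\}.$$
We choose $\eta$ and $\eps > 0$ so that all the vectors $\eps\Lambda d$ have norm at most $1$ and, for $b,b'$ in the cloud,
\begin{gather}
s(b,p) > \half s(q_n,p) \hbox{ for all } p \in \cS,\qquad \gamma(b) > \gamma(q) - 1,\label{C1}\\
s(b,b') > s(q,q) \hbox{ if $b$ and $b'$ are in different halves,}\label{C2}\\
\hbox{some convex combination of the cloud is within $1/n$ of $q_n$.}\label{C3}
\end{gather}
To see that this is possible, first let $\eps = 0$. Then \eqref{C1} and \eqref{C2} involve $d$ only through $d|_{H'}$, and $\cS$ is compact, so \eqref{C1}--\eqref{C3} hold strictly for small $\eta$. With $D_\pm$ now fixed, they persist for small $\eps > 0$.

Each half is firm by the choice of $\Lambda$, so \eqref{I1} follows from \eqref{C1}, \eqref{C2} and compactness. Since $s(q'^\circ,b) = s(q',b)$ for every guard $q'$, \eqref{I2} follows from \eqref{C1}. This completes the induction.

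\medskip
For each block, \eqref{MOVE} shows that $x_n(t)$ converges in norm to some $x_\infty(t) \in Z$. If $t \in P$, then $w(x_\infty(t)) = 0$, so that $x_\infty(t) \in E$, and
\begin{equation}\label{LIM}
\|x_n(t) - x_\infty(t)\| \le 3\tau_n(t),\qquad x_n(t) - x_\infty(t) \hbox{ vanishes on } F_n.
\end{equation}

\begin{definition}
$M \subset E \times X$ consists of all the clouds, together with the pairs $(x_\infty(t),r(t))$, $t \in P$, from all the blocks.
\end{definition}

By \eqref{I1} and \eqref{LIM}, $M$ is monotone. By \Lem{BLOCKlem}(b), its range is $A$.

The {\em rank} of a guard, or of a point of a block, is its stage of birth. The rank of a point of a cloud is that of the guard being served. Given $N \le n$, we divide $\cS_n$ into three classes. The {\em $N$-early} members are the points born at stages $\le N$. The {\em $N$-late} members are those of rank $> N$. The others are {\em $N$-intermediate}: these are the guards of rank $\le N$, and the cloud points of rank $\le N$ born after stage $N$.

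\begin{lemma}\label{ESTlem}
In {\rm(a)--(c)}, let $p = (x,\varphi,c) \in \cS_n$ have rank $k$.
\par\noindent
{\rm(a)}\enspace $\gamma(p) \ge kK_k$, and $K_k \ge 1$.
\par\noindent
{\rm(b)}\enspace For all $m \ge 1$, $|\bra{x}{h_m}| \le K_k$. Also $|\bra{x}{f_m}| \le K_k$, unless $p$ is in the $\pm$ half of a cloud born at stage $m$, in which case $|\bra{x}{f_m} \mp m| \le K_k$.
\par\noindent
{\rm(c)}\enspace $|\bra{y_i}{\varphi}| \le K_k\|y_i\|$, unless $p$ is in a cloud born before stage $i$.
\par\noindent
{\rm(d)}\enspace For each $N$ there exists $\sigma_N > 0$ such that the following holds for all $n \ge N$ and all $p,p' \in \cS_n$ of rank $\le N$. If $p = (x,x^*)$ and $p' = (y,y^*)$ are $N$-early, then $s(p,p') \ge \sigma_N\|x^* - y^*\|^2$. If one of them is $N$-intermediate, then $s(p,p') \ge \sigma_N$, unless they are in the same half of the same cloud.
\end{lemma}
\begin{proof}
(a) was arranged in the construction.

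(b)\enspace Each $u_l$ vanishes at all the $h_m$ and $f_m$, except that $\bra{u_l}{f_l} = l$ if a cloud was born at stage $l$. This holds by the choice of $u_l$ if $m \le l$, and by \eqref{HF} if $m > l$. After the term $\pm u_l$ (if any) is removed from $x$, what remains has norm at most $K_k/\omega$.

(c)\enspace This is clear for blocks and guards. For a cloud born at stage $m \ge i$, \eqref{HF} gives $\bra{y_i}{x_\pm^*} = \bra{y_i}{a^*}$, and $|\bra{y_i}{d - x_\pm^*}| \le \|y_i\|$ for $d \in D_\pm$.

(d)\enspace Recall that the moves do not change $s(p,p')$ or $s(q^\circ,p)$ for points $p,p'$. So the first assertion follows from \eqref{I1} at stage $N$. By compactness, there is a lower bound $\delta > 0$ for the numbers in \eqref{I2} at stage $N$. Let $q$ be a guard of rank $\le N$, let $p$ be born at a stage $\le N$, and let $b$ be in a cloud serving $q$ and born after stage $N$. Then $s(q,p) \ge \delta$ by \eqref{POS}, and $s(b,p) \ge \delta/2$ by \eqref{QP} and \eqref{C1}. If $b'$ is an $N$-intermediate point of an earlier cloud, then this last estimate, applied to $b'$ and $q$, gives
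$$s(b,b') \ge \half s(q^\circ,b') = \half s(q,b') \ge \delta/4.$$
If $b'$ is in the other half of the cloud of $b$, then $s(b,b') \ge \delta$ by \eqref{C2}.
\end{proof}

\section{On the pairs monotonically related to $M$}\label{RELsec}
Throughout this section, $b = (z,z^*) \in E \times E^*$ satisfies $s(p,b) \ge 0$ for all $p \in M$. We do not assume that $z^* \in X$. Fix an integer $j \ge 1$ with $\|z^*\| \le j$, and put
$$\beta := (1 + 3\omega)j + 1,\qquad C := 2\beta + \|z\| + 1.$$
The sequence $(h_n)$ is bounded, and $\bra{y_i}{h_n} = 0$ for $n \ge i$. Consequently,
\begin{equation}\label{NULL}
\bra{z}{h_n} \to 0.
\end{equation}

\begin{lemma}\label{RELlem}
{\rm(a)}\enspace If $q$ is a guard and $b \in O \in \cO$, then $q^\circ$ does not exclude $O$.
\par\noindent
{\rm(b)}\enspace For all $n$ and all $(x,\varphi,c) \in \co\cS_n$, $c - \bra{z}{\varphi} \ge -\beta\|x - z\|$.
\end{lemma}
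\begin{proof}
Let $n \to \infty$ through the stages at which $q$ is served. By \eqref{C3}, $\liminf s(q_n,b) \ge 0$. By \eqref{QN}, $s(q_n,b) = s(q^\circ[e_n],b) + \lambda\bra{z}{h_n}$. So \eqref{NULL} gives
\begin{equation}\label{LINF}
\liminf s(q^\circ[e_n],b) \ge 0,
\end{equation}
which proves (a).

For (b), extend $z^*$ to $Z$ without increasing its norm. We claim that
\begin{equation}\label{LOW}
s(p,b) \ge -3jw(x) \quad\hbox{for all } p = (x,\varphi,c) \in \cS_n.
\end{equation}
This is clear for clouds. For a guard $q$, it follows from \eqref{LINF}, because $s(q,b) = s(q^\circ[e],b) + w(a)\bra{e - v}{z^*}$. For a block, it follows from \eqref{LIM} if $t \in P$, and then for all $t \in L$ since $P$ is dense. Both sides of \eqref{LOW} are affine in $p$, so it extends to $\co\cS_n$. Finally, $s(p,b) = c - \bra{z}{\varphi} + \bra{z - x}{z^*}$ and $w(x) = w(x - z) \le \omega\|x - z\|$, and (b) follows.
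\end{proof}

\begin{lemma}\label{APPlem}
For each $k \ge 1$, there exist $n_k \ge k$ and $p_k = (z_k,\varphi_k,c_k) \in \co\cS_{n_k}$ such that $\|z_k - z\| \le 1/k$, $\gamma(p_k) \le C$ and
\begin{equation}\label{APP}
\half s(p_k,p_k) + \ts\max_{i \le k}|\bra{y_i}{z^*} - \bra{y_i}{\varphi_k}| \le \beta/k.
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta := 1/k$ and $Y := \co\{\pm y_1,\dots,\pm y_k\}$. Let $\mathcal N$ be the convex set of all triples
$$p = (a + y,\ a^*,\ \bra{z}{a^*} + \bra{y}{z^*} - \beta\delta),$$
where $y \in Y$, $a^* \in X$, $\|a^*\| \le 3\beta$ and
\begin{equation}\label{AA}
a \in Z,\quad \|a - z\| \le \delta,\quad w(a) \ge 0.
\end{equation}
Let $e \in E$, $\|e\| \le 2$ and $a' := a + w(a)(e - v)$, so that $\|a' - z\| \le (1 + 3\omega)\delta$. If $(x,x^*) \in E \times E^*$ and $\|x^*\| \le j$, then
\begin{align*}
s(p[e],(x,x^*)) &= \bra{z - x}{a^*} + \bra{y}{z^* - x^*} + \bra{x - a'}{x^*} - \beta\delta\\
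&\le (3\beta + j)\|z - x\| + \ts\max_{i \le k}|\bra{y_i}{z^* - x^*}| - \delta.
\end{align*}
So there exists $O \in \cO$, containing $b$, that is excluded by every $p \in \mathcal N$.

Choose a stage $n_k \ge k$ at which $O$ is treated and $\cS_{n_k} \ne \emptyset$. By \Lem{RELlem}(a), no guard is born at this stage. Thus no $p \in \mathcal N$ is admissible, which means that $\min_{\cS_{n_k}}s(p,\cdot) \le 0$ for all $p \in \mathcal N$. The set $\co\cS_{n_k}$ is finite dimensional and compact, so the minimax theorem provides $p_k = (z_k,\varphi_k,c_k)$ in it with $s(p,p_k) \le 0$ for all $p \in \mathcal N$. Taking the supremum over $a^*$ and $y$, we have, for all $a$ as in \eqref{AA},
$$3\beta\|z_k - z\| + \ts\max_{i \le k}|\bra{y_i}{z^*} - \bra{y_i}{\varphi_k}| + c_k - \bra{a}{\varphi_k} \le \beta\delta.$$
With $a = z$, \Lem{RELlem}(b) gives $\|z_k - z\| \le \delta/2$. Since $w(z_k) \ge 0$, we may now take $a = z_k$ and $a = z_k + \half\delta v$. Note that $c_k - \bra{z_k}{\varphi_k} = \half s(p_k,p_k) \ge 0$. The first choice therefore gives \eqref{APP}. The second gives $-\bra{v}{\varphi_k} \le 2\beta$, from which $\gamma(p_k) \le C$.
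\end{proof}

\begin{lemma}\label{KEYlem}
$z^* \in A$.
\end{lemma}
\begin{proof}
Let $\mu_k$ be a finitely supported probability measure on $\cS_{n_k}$ with barycentre $p_k$. Then $\iint s\,d\mu_k\,d\mu_k = s(p_k,p_k) \to 0$, and the integrand is nonnegative. Write $K(p) := K_l$ if $p$ has rank $l$. Write $\mathcal E_N$, $\mathcal I_N$ and $\mathcal L_N$ for the sets of $N$-early, $N$-intermediate and $N$-late members of $\cS_{n_k}$. By \Lem{ESTlem}(a),
\begin{equation}\label{LATE}
\ts\int K\,d\mu_k \le C \quad\hbox{and}\quad \mu_k(\mathcal L_N) \le \int_{\mathcal L_N}K\,d\mu_k \le C/N.
\end{equation}

We first show that the intermediate members lose their mass. Let $t_m^\pm$ be the masses that $\mu_k$ gives to the halves of a cloud born at stage $m$. Since $|\bra{z_k}{f_m}| \le C$, \Lem{ESTlem}(b) and \eqref{LATE} give $|t_m^+ - t_m^-| \le 2C/m$. Put $\nu := \mu_k(\mathcal I_N)$. Summing over the clouds contained in $\mathcal I_N$, for all of which $m > N$,
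$$\ts\sum\big((t_m^+)^2 + (t_m^-)^2\big) = \half\sum(t_m^+ + t_m^-)^2 + \half\sum(t_m^+ - t_m^-)^2 \le \half\nu^2 + 2C^2/N.$$
By \Lem{ESTlem}(d), $s(p_k,p_k) \ge \sigma_N(\half\nu^2 - 2C^2/N)$, and so $\limsup_k\mu_k(\mathcal I_N) \le 2C/\sqrt N$. Combining this with \eqref{LATE}, we find $N_0$ such that $\mu_k(\mathcal E_{N_0}) \ge \half$ for all large $k$. For $N \ge N_0$ and large $k$, \Lem{ESTlem}(d) then gives $s(p_k,p_k) \ge \half\sigma_N\mu_k(\mathcal I_N)$. Hence
\begin{equation}\label{MID}
\mu_k(\mathcal I_N) \to 0 \quad\hbox{for all } N \ge N_0.
\end{equation}

Next we identify $z^*$. Let $d_k$ be the mean of the second component over $\mathcal E_{N_0}$, with respect to the normalized restriction of $\mu_k$. The $d_k$ are bounded in $F_{N_0}$ so, after passing to a subsequence, $d_k \to d$ in norm. Let $N \ge N_0$. By Jensen's inequality and \Lem{ESTlem}(d), $\int_{\mathcal E_N}\|x^* - d_k\|^2d\mu_k \le 2s(p_k,p_k)/\sigma_N$. Thus
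\begin{equation}\label{EARLY}
\ts\int_{\mathcal E_N}\|x^* - d\|\,d\mu_k \to 0.
\end{equation}
For $i \le N$, \Lem{ESTlem}(c) and \eqref{LATE}--\eqref{EARLY} give
$$\ts\limsup_k|\bra{y_i}{\varphi_k - d}| \le (1 + \|d\|)\|y_i\|C/N.$$
Letting $N \to \infty$ and using \eqref{APP}, we have $\bra{y_i}{z^*} = \bra{y_i}{d}$ for all $i$. So $z^* = d$.

After passing to a further subsequence, one fixed cloud or block born at a stage $\le N_0$ has mass at least $1/(2N_0)$ for all $k$. If it is a cloud then, by \eqref{EARLY}, $z^*$ is one of its finitely many second components, and so $z^* \in A$.

Suppose that it is a block. We regard the restrictions of the $\mu_k$ to the block as measures on its parameter space $L$, and may suppose that they converge weak$^*$ to a measure $\mu$. Then $\mu \ne 0$ and, by \eqref{EARLY}, $r(t) = z^*$ for $\mu$-almost all $t$. Let $n_k \ge m > N \ge N_0$. By \eqref{HF}--\eqref{MOVE}, $h_m$ vanishes on the first components of the $N$-early clouds and, on every $N$-early block,
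$$\bra{x_{n_k}(t)}{h_m} = \bra{x_{m - 1}(t)}{h_m} = \tau_{m - 1}(t) \ge 0.$$
Put $\tau := \lim_n\tau_n$. From \Lem{ESTlem}(b), \eqref{LATE} and \eqref{MID},
$$\bra{z}{h_m} = \ts\lim_k\bra{z_k}{h_m} \ge \int_L\tau_{m - 1}\,d\mu - C/N \ge \int_L\tau\,d\mu - C/N.$$
Let $m \to \infty$, using \eqref{NULL}, and then let $N \to \infty$. This gives $\int_L\tau\,d\mu = 0$. So there exists $t \in P$ with $r(t) = z^*$, and $z^* \in A$ by \Lem{BLOCKlem}(b).
\end{proof}

\section{Prescribed ranges}\label{MAINsec}
\begin{theorem}\label{MAINthm}
Let $E$ be a separable Banach space and $X$ be a separable closed norming subspace of $E^*$.
\par\noindent
{\rm(a)}\enspace If $X$ is a predual of $E$, then $\overline{R(T)}$ is convex for every maximally monotone $T\colon E \toto E^*$ with $R(T) \subset X$.
\par\noindent
{\rm(b)}\enspace Suppose that $X$ is not a predual of $E$. Let $A$ be a weakly dense subset of $X$ whose span has countable dimension. Then there exists a maximally monotone $T\colon E \toto E^*$ with $R(T) = A$ if, and only if, $A$ is analytic.
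\par\noindent
{\rm(c)}\enspace Suppose that $X$ is not a predual of $E$. Let $K$ be any weakly dense norm-closed subset of $X$. Then there exists a maximally monotone $T\colon E \toto E^*$ with $\overline{R(T)} = K$.
\end{theorem}
\begin{proof}
(a) is \Thm{PREthm}.

(b)\enspace If $R(T) = A$, then the graph of $T$ is a closed subset of the separable Banach space $E \times X$, and so its projection $A$ is analytic. Conversely, let $A$ be analytic, construct $M$ as in \Sec{CONsec}, and let $T$ be a maximally monotone extension of $M$ in $E \times E^*$. Then $R(T) \supset A$, and \Lem{KEYlem} gives the reverse inclusion.

(c)\enspace Apply (b) to a countable norm-dense subset of $K$.
\end{proof}

\begin{remark}
If $E = \ell_1$, then $c_0$ is a predual and $c$ is not. For $X = c$, we can take $v$ to be the limit functional, which is the restriction to $c$ of the element $x_0^{**}$ of \cite[Lemma 3.2]{SIM}. So a range contained in $c_0$ has convex closure, while the eventually constant rational sequences form a range. Also, if $U$ is any bounded open subset of $c$, then $c \setminus U$ is the closure of a range. Similarly, a weakly dense set of finitely supported elements of $\ell_1$ is the range of a maximally monotone multifunction on $c_0$ exactly when it is analytic.
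\end{remark}

\begin{theorem}\label{SECTthm}
Let $E$ be any nonreflexive Banach space.
\par\noindent
{\rm(a)}\enspace Let $Y \ne E^*$ be a closed separable subspace of $E^*$, and $K$ be a closed subset of $Y$. Then there exists a maximally monotone $T\colon E \toto E^*$ such that $\overline{R(T)} \cap Y = K$.
\par\noindent
{\rm(b)}\enspace Let $V$ be a subspace of $E^*$ of finite or countable dimension, and $B \subset V$ be analytic in $\overline V$. Then there exists a maximally monotone $T\colon E \toto E^*$ such that $R(T) \cap V = B$.
\end{theorem}
\begin{proof}
In (a), let $Y_1 := Y + \RR y^*$ for some $y^* \in E^* \setminus Y$. In (b), let $Y_1 := \overline V$. By the Eberlein--\v Smulian theorem, $E$ has a separable nonreflexive closed subspace $E_0$. Enlarging $E_0$, we may suppose that the restriction map $Q\colon E^* \to E_0^*$ is isometric on $Y_1$. Take $v \in E_0^{**} \setminus E_0$. Let $X$ be a separable closed subspace of $E_0^*$ that contains $QY_1$ and a sequence of unit vectors that norms $E_0 + \RR v$. Then $X$ is norming. It is not a predual of $E_0$, since $v$ agrees on $X$ with no element of $E_0$.

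Given a maximally monotone $T_0\colon E_0 \toto E_0^*$, put $Tx := Q^{-1}(T_0x)$ for $x \in E_0$, and $Tx := \emptyset$ otherwise. Then $T$ is monotone. If $(z,z^*)$ is monotonically related to $T$, then $z \in E_0$, because the values of $T$ are invariant under translation by $\ker Q$. It follows that $Qz^* \in T_0z$. So $T$ is maximally monotone, and $R(T) = Q^{-1}(R(T_0))$. Since $Q$ is continuous and open, $\overline{R(T)} = Q^{-1}\big(\overline{R(T_0)}\big)$.

(a)\enspace The set
$$K' := QK \cup \{x^* \in X\colon (1 + \|x^*\|)\operatorname{dist}(x^*,QY) \ge 1\}$$
is closed, and $K' \cap QY = QK$. Let $x^* \in X \setminus QY$, and choose $\psi \in X^*$ vanishing on $QY$ but not at $x^*$. Every weak neighbourhood of $x^*$ contains a line through $x^*$ on which $\psi$ is constant, and the distant points of this line are in $K'$. Since $X \setminus QY$ is dense in $X$, $K'$ is weakly dense in $X$. By \Thm{MAINthm}(c), we can take $T_0$ with $\overline{R(T_0)} = K'$.

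(b)\enspace By \Thm{MAINthm}(b), we can take $T_0$ so that $R(T_0)$ is the union of $QB$ and a countable dense subset of $X \setminus QV$.
\end{proof}

\begin{remark}
\Thm{MAINthm}(c) is false if $X$ is allowed to be nonseparable. Indeed, the graph of a maximally monotone multifunction on $\ell_1$ meets each of the separable metrizable spaces $\ell_1 \times \{\|x^*\| \le j\}$ (norm $\times$ weak$^*$) in a closed set. So there are at most $2^{\aleph_0}$ such multifunctions. On the other hand, the union of $\{\|x^*\| \ge 2\}$ with any set of $0$--$1$ sequences is norm-closed and weakly dense in $\ell_\infty$, and there are more than $2^{\aleph_0}$ of these unions.
\end{remark}

\begin{problem}
Let $E$ be nonreflexive with separable dual. Which weakly dense closed subsets of $E^*$ are the closures of the ranges of {\em coercive} maximally monotone multifunctions?
\end{problem}

\begin{thebibliography}{99}

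\bibitem{BMW} H. H. Bauschke, W. M. Moursi and X. Wang, {\em Maximally monotone operators with ranges whose closures are not convex and an answer to a recent question by Stephen Simons}, Proc. Amer. Math. Soc. {\bf 148} (2020), 2035--2044.

\bibitem{BOT} R. I. Bo\c t, {\em Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator}, arXiv:2609.13906.

\bibitem{DF} H. Debrunner and P. Flor, {\em Ein Erweiterungssatz f\"ur monotone Mengen}, Arch. Math. {\bf 15} (1964), 445--447.

\bibitem{FAN} K. Fan, {\em Minimax theorems}, Proc. Nat. Acad. Sci. U.S.A. {\bf 39} (1953), 42--47.

\bibitem{FITZ} S. Fitzpatrick, {\em Representing monotone operators by convex functions}, Proc. Centre Math. Anal. Austral. Nat. Univ. {\bf 20} (1988), 59--65.

\bibitem{G1} J.-P. Gossez, {\em Op\'erateurs monotones non lin\'eaires dans les espaces de Banach non r\'eflexifs}, J. Math. Anal. Appl. {\bf 34} (1971), 371--395.

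\bibitem{G2} J.-P. Gossez, {\em On the range of a coercive maximal monotone operator in a nonreflexive Banach space}, Proc. Amer. Math. Soc. {\bf 35} (1972), 88--92.

\bibitem{G3} J.-P. Gossez, {\em On a convexity property of the range of a maximal monotone operator}, Proc. Amer. Math. Soc. {\bf 55} (1976), 359--360.

\bibitem{JAMES} R. C. James, {\em Weak compactness and reflexivity}, Israel J. Math. {\bf 2} (1964), 101--119.

\bibitem{KAUF} R. Kaufman, {\em Topics on analytic sets}, Fund. Math. {\bf 139} (1991), 215--229.

\bibitem{KECH} A. S. Kechris, {\em Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{ROCK} R. T. Rockafellar, {\em On the virtual convexity of the domain and range of a nonlinear maximal monotone operator}, Math. Ann. {\bf 185} (1970), 81--90.

\bibitem{SIMBOOK} S. Simons, {\em Minimax and Monotonicity}, Lecture Notes in Mathematics {\bf 1693}, Springer, 1998.

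\bibitem{SIM} S. Simons, {\em Gossez's skew linear map and its pathological maximally monotone multifunctions}, arXiv:1807.06152.

\bibitem{YANG} W. Yang, {\em Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification}, arXiv:2609.10487.

\end{thebibliography}

\end{document}
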